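\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{A\!}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cost}{\mathsf T}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf On the Bandwidth Needed for Linear Speedup in Multi-Agent\\ Non-convex Stochastic Optimization with Lipschitz Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast $n$ agents can find an $\eps$-stationary point of a non-convex function on $\RR^d$, $d\ge n$, when an iteration allows each agent one stochastic gradient and $b$ bits of communication in each direction. Suppose that the local functions have Lipschitz gradients and identical, Lipschitz Hessians. We give an algorithm with shared randomness that takes
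$\tO\big(\eps^{-7/2}/n+d\,\eps^{-3/2}/(\rho b)+\eps^{-7/4}/\rho\big)$
iterations, where $\rho$ is the spectral gap of the graph. On a well-connected graph, each agent thus communicates the equivalent of $\tO(\eps^{-3/2})$ vectors. This is the step count of the cubic Newton method, and it is below the $\eps^{-7/4}$ steps that a first-order method needs. The same bound holds for arbitrarily heterogeneous data once $n=\Omega(1/\eps)$. In dimension $d=\widetilde\Omega(\eps^{-3/2})$ we prove lower bounds for all randomized algorithms and all encodings. The first term is necessary. The second, with $\rho=1$, is necessary for heterogeneous data, and also for identical data unless one agent working alone is faster. In these settings the bounds determine the minimax complexity on well-connected graphs up to logarithms, provided that the third term does not dominate.
\end{abstract}

\section{Introduction}
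A network of $n$ agents seeks a point with $\norm{\nabla f(\theta)}\le\eps$ for the problem
\begin{equation}\label{eq:opt}
\min_{\theta\in\RR^d} f(\theta):=\frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\EE_{z\sim \mathsf B_i}[\ell(\theta;z)].
\end{equation}
Agent $i$ samples only from $\mathsf B_i$, and the $f_i$ may be non-convex. One uses many agents to obtain a linear speedup, and pays for it in communication. For decentralized SGD ({\sf DSGD}) the payment appears as a transient time before the speedup sets in \cite{lian,takezawa}. Li and Wai \cite{liwai,liwai2} showed that this time is shorter when the Hessians are Lipschitz and agree across agents. The reason is that gradients taken at scattered points then average to the gradient at the mean point, up to a second-order error. Their observation suggests more than a better analysis of {\sf DSGD}. If the agents need not agree on the iterate, it may be unnecessary to send it to them.

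Without Lipschitz Hessians, the known results on this possibility are negative. Minibatch SGD sends each agent $\cO(\eps^{-2})$ vectors. Unbiased compression does not reduce this amount in the worst case for heterogeneous data \cite{huang,grunt}. For methods based on random sparsification, Tyurin \cite{tyurin1,tyurin2} proved that it cannot be reduced even for identical data, beyond logarithmic factors, without losing the speedup. Savings are known under an additional structural inequality, which is favorable when the Hessians are nearly the same at all agents \emph{and at all points} \cite{grunt}; see also \cite{begunov} for stochastic gradients. The bounds of \cite{grunt} remain of order $\eps^{-2}$.

With Lipschitz Hessians, the optimal sample complexity improves to $\eps^{-7/2}$ \cite{cutkosky,arjevani}. With exact gradients, accelerated methods take $\cO(\eps^{-7/4})$ steps \cite{lilin}, and this was recently shown to be optimal \cite{zhou,zhang}. Hence a first-order method that broadcasts its query points sends $\Omega(\eps^{-7/4})$ vectors in the worst case. We ask:
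\begin{center}
\emph{How much communication does a linear speedup require when the Hessians are Lipschitz,\\ and how much of the saving is due to data homogeneity?}
\end{center}
We consider agents that share a random seed, may relay messages, and send and receive $b$ bits per iteration. Displaying only $n,d,b,\eps$ and the spectral gap $\rho$, our contributions are as follows.
\begin{itemize}
\item For identical Lipschitz Hessians and every $n\le d$, we reach accuracy $\eps$ in
\[
\tO\Big(\frac{1}{n\eps^{7/2}}+\frac{d}{\rho b\,\eps^{3/2}}+\frac{1}{\rho\,\eps^{7/4}}\Big)
\]
iterations. For arbitrary data with Lipschitz Hessians, only the middle term changes, by a factor $1+(n\eps)^{-1/4}$. A large number of agents can therefore replace homogeneity.
\item For $d=\widetilde\Omega(\eps^{-3/2})$, every algorithm needs $\Omega\big(\eps^{-7/2}/n+\min\{d\eps^{-3/2}/b,\ \eps^{-7/2}\}\big)$ iterations on identical data. On heterogeneous data it needs $\Omega(d\eps^{-3/2}/b)$ iterations even with exact gradients. No restriction is placed on the queries or on the encoding of messages.
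\item Suppose that $1/\rho$ is at most polylogarithmic and the term $\eps^{-7/4}$ does not dominate. Then the two results give the minimax complexity up to logarithms, both for identical data and for arbitrary data with $n=\Omega(1/\eps)$.
\end{itemize}
To our knowledge, no earlier method combines communication $d\eps^{-3/2}$ with the optimal sample complexity. Our method is not a variant of {\sf DSGD}, and its logarithmic factors are large.

Several ingredients are borrowed. Sending different compressed vectors to different agents is the idea of \cite{grunt}. Dyadic sums of gradient differences appear in private optimization \cite{asi,arora}, and extrapolated gradient queries in \cite{cutkosky}. Restarted momentum with averaging follows \cite{lilin,marumo}. Proximal outer loops and averaged local Newton solves appear in \cite{aide,giant,bullins}, and routing along random walks in \cite{broder}. The lower bound uses a randomly rotated chain \cite{carmon} that is disclosed on a fixed schedule, as in \cite{zhang}. The main new step is to match the compression ratio to the dyadic scale, so that every scale costs about one vector in total.

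\medskip\noindent{\bf Notations:} $\norm{\cdot}$ is the Euclidean or operator norm. The letter $C$ denotes absolute constants that may change between occurrences. The \emph{rms} of a random vector $X$ is $(\EE\norm X^2)^{1/2}$.

\section{Problem Statement and Assumptions}
The agents are the vertices of an undirected graph and start from a common point $\theta^0$. We use the following assumptions, which are also made in \cite{liwai}.

\begin{assumption}\label{a:graph}
There is a symmetric, nonnegative, doubly stochastic matrix $W$, supported on the edges and self loops, with $\norm{W-\mathbf 1\mathbf 1^\top/n}\le1-\rho$ for some $\rho\in(0,1]$.
\end{assumption}
\begin{assumption}\label{a:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, each $\nabla^2f_i$ is $L_H$-Lipschitz with $L_H>0$, and $f(\theta^0)-\inf f\le\mathsf D$.
\end{assumption}
\begin{assumption}\label{a:noise}
For all $i$ and $\theta$, and for $z\sim\mathsf B_i$, the vector $\nabla\ell(\theta;z)$ has mean $\nabla f_i(\theta)$ and variance at most $\sigma^2$.
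\end{assumption}
\begin{assumption}\label{a:hess}
For all $i$ and $\theta$, $\norm{\nabla^2f_i(\theta)-\nabla^2f(\theta)}\le\varsigma_H$.
\end{assumption}
\noindent A\ref{a:hess} always holds with $\varsigma_H=2L$, which is the case of \emph{arbitrary data}. We need no uniform bound on the dissimilarity of the gradients. A bound $\varsigma_0\ge\max_i\norm{\nabla f_i(\theta^0)}$ enters only through a logarithm.

In one \emph{iteration}, each agent draws a fresh sample and evaluates one stochastic gradient at a point of its choice. It then sends at most $b\ge1$ bits in total to its neighbors. Everything it receives in that iteration, including any addressing, is a string of at most $b$ bits. The agents know $W$ and the constants above, and they share a random seed. Local arithmetic and memory are free. One agent must hold the output.

\subsection{Basic Quantities and Baselines}
Define
\begin{equation}\label{eq:par}
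\mu=\sqrt{L_H\eps},\qquad \kappa=\frac L\mu,\qquad N=\frac{\mathsf D\sqrt{L_H}}{\eps^{3/2}},\qquad \varsigma_\star=\min\Big\{\varsigma_H,\frac{L}{\sqrt n}\Big\}.
\end{equation}
Throughout, $\eps$ is small enough that $\kappa\ge1$ and $N\ge1$. The notation $\tO$ hides powers of $\log\Pi$, where $\Pi=2+n+d+\rho^{-1}+\kappa+N+(\sigma+\varsigma_0)/\eps$.

In these terms, minibatch SGD takes $\cO(N\kappa)$ steps and accelerated gradient descent takes $\cO(N\sqrt\kappa)$ steps. Broadcasting the iterate of one step costs about $d/b$ iterations. The cubic Newton method takes only $\cO(N)$ steps \cite{np}, but each step uses a $d\times d$ matrix. The statistical benchmark for $n$ samples per iteration is $T_{\sf c}:=N\sigma^2/(n\eps^2)$ iterations. By a \emph{linear speedup} we mean a running time of $\tO(T_{\sf c})$.

\section{Main Results}
A special case shows where the saving comes from. Let the $f_i$ be quadratics with Hessians $H_i$ of norm at most $\sqrt n$ and mean $H$. Suppose that gradients are exact and that there is a server. To estimate $Hu$, the server sends each agent an independent random $1/s$ fraction of the coordinates of $u$, multiplied by $s$. The agent applies $H_i$ and sparsifies the result in the same way. By linearity the average reply is unbiased, and its rms error is at most $s\norm u$. Each agent handles about $d/s$ numbers.

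Now let the iterate travel a path of length one in $S$ equal steps. For each $s=1,2,4,\dots,S$, cut the path into $s$ pieces and estimate the change of gradient along each piece with compression ratio $s$. A piece has length $1/s$, so its error is $\cO(1)$. The $s$ pieces together cost $\cO(d)$ numbers. Every iterate is a sum of at most $1+\log_2S$ completed pieces. Hence all $S$ gradients are known within $\cO(\log S)$, at the price of $\cO(\log S)$ vectors instead of $S$.

A Lipschitz Hessian makes this argument valid on balls of radius about $\eps/\mu$. Homogeneity is used to remove the restriction on $\norm{H_i}$: each agent then applies a regularized inverse of its Hessian, which is bounded in the cases that matter.

\subsection{Upper Bound}
\begin{theorem}\label{thm:up}
Under A\ref{a:graph}--A\ref{a:hess}, let $d\ge n$. There is an algorithm that, with probability at least $0.9$, gives all agents a common point $\hat\theta$ with $\norm{\nabla f(\hat\theta)}\le\eps$ within
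\begin{equation}\label{eq:up}
\tO\left(N\left[\frac{\sigma^2}{n\eps^2}+\frac{d}{\rho b}\Big(1+\sqrt{\frac{\varsigma_\star}{\mu}}\Big)+\frac{\sqrt\kappa}{\rho}\right]\right)
\end{equation}
iterations. Each agent sends and receives $\tO\big(Nd(1+\sqrt{\varsigma_\star/\mu})/\rho\big)$ bits in total. If the $f_i$ are identical, one agent working alone finds such a point in $\tO(N[\sigma^2/\eps^2+\sqrt\kappa])$ iterations.
\end{theorem}
\noindent If the agents are instead attached to a server by links of $b$ bits per iteration, the same proof gives \eqref{eq:up} with $\rho=1$ for every $d$. Observe that heterogeneity costs nothing as soon as either $\varsigma_H\le\mu$ or $n\ge\kappa^2$.

\subsection{Lower Bound and Transient Time}
\begin{theorem}\label{thm:low}
There are absolute constants $c,C>0$ with the following property. Let $N\ge C$ and $d\ge CN\log(2nd(1+\sigma/\eps))$. Consider any randomized algorithm that runs for $T$ iterations on any graph, with or without a server. In each case below, there is a problem satisfying A\ref{a:smooth} and A\ref{a:noise} on which its output has $\norm{\nabla f(\hat\theta)}>\eps$ with probability at least $0.9$.
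\begin{enumerate}
\item[(a)] $T\le cN\big[\sigma^2/(n\eps^2)+\min\{d/b,\ \sigma^2/\eps^2\}\big]$. The problem has identical data and Gaussian noise.
\item[(b)] $n\ge2$ and $T\le cNd/b$. The problem has exact gradients and satisfies A\ref{a:hess} with $\varsigma_H=\mu$.
\end{enumerate}
\end{theorem}
\noindent Only the limit on \emph{received} bits is used, and the output may depend on the observations of all agents. Comparing the two theorems gives:

\begin{corollary}\label{cor:minimax}
Assume the conditions on $d$ and $N$ in both theorems, and let $1/\rho$ be at most polylogarithmic in $n$. The minimax number of iterations for success probability $0.9$ is $\widetilde\Theta(N\tau_\star)$ in the following cases, provided that $\tau_\star\ge\sqrt\kappa$.
\begin{enumerate}
\item[(i)] The data are identical, and $\tau_\star=\sigma^2/(n\eps^2)+\min\{d/b,\ \sigma^2/\eps^2\}$.
\item[(ii)] $n\ge2$, $\varsigma_\star=\cO(\mu)$, either $\varsigma_H\ge\mu$ or $d/b\le\sigma^2/\eps^2$, and $\tau_\star=\sigma^2/(n\eps^2)+d/b$. This includes arbitrary data with $n\ge\kappa^2$.
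\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:trans}
Regard $\mathsf D,L,L_H,\sigma>0$ as constants and let $\varsigma_H=0$. Under the conditions of Theorem~\ref{thm:up}, a linear speedup is attained whenever
\begin{equation}\label{eq:trans}
T_{\sf c}\ge n^{3/4}\Big(\frac{d}{\rho b}\Big)^{7/4}+\frac{n}{\rho^2}.
\end{equation}
Under the conditions of Theorem~\ref{thm:low}, if $T_{\sf c}\le n^{3/4}(d/(ab))^{7/4}$ for some $a\in[1,n]$, then every algorithm needs $\Omega(aT_{\sf c})$ iterations.
\end{corollary}
\noindent Indeed, $T_{\sf c}\asymp\eps^{-7/2}/n$. So \eqref{eq:trans} gives $1/(n\eps^2)\gtrsim d/(\rho b)+\sqrt\kappa/\rho$, while the hypothesis of the second claim gives $\min\{d/b,\eps^{-2}\}\gtrsim a/(n\eps^2)$. Thus the bandwidth term of the transient time \eqref{eq:trans} is sharp up to logarithms on well-connected graphs.

\section{Proof Outline}\label{sec:outline}
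We state the lemmas here and deduce both theorems from them. The appendices prove the lemmas.

Set $\delta=c_0/\log\Pi$, where the small absolute constant $c_0$ is chosen after all other constants in the error bounds. Subroutines may \emph{fail}, each with probability an arbitrarily small power of $1/\Pi$. Messages are described as real numbers. Appendix~\ref{app:net} accounts for failures and for rounding to $\cO(\log\Pi)$ bits.

\medskip\noindent\emph{A virtual coordinator.}
\begin{lemma}[Routing]\label{lem:route}
Under A\ref{a:graph}, consider packets of $\cO(\log\Pi)$ bits with publicly known sources and destinations. If each agent is the source and the destination of at most $k$ packets, they can be delivered in $\tO((1+k/b)/\rho)$ iterations, with $\tO((1+k)/\rho)$ bits passing through each agent.
\end{lemma}
Divide the coordinates into $n$ blocks of size at most $2d/n$. A vector is \emph{held by the coordinator} if agent $i$ stores its $i$th block. Linear combinations of such vectors are free. An inner product is summed and announced along a binary tree on the agents' indices, in $\tO(1/\rho)$ iterations.

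A \emph{sparsifier} $\cC$ with ratio $\omega\ge1$ keeps each coordinate independently with probability $1/\omega$ and multiplies it by $\omega$. Thus
\begin{equation}\label{eq:sparse}
\EE\,\cC w=w,\qquad \EE\norm{\cC w-w}^2=(\omega-1)\norm w^2 .
\end{equation}
All sparsifiers are independent and are drawn from the shared seed. The coordinator can send $\cC_iu$ to every agent $i$, or collect $\frac1n\sum_i\cC_iy_i$ from local vectors $y_i$. By Chernoff's bound, either task has $k=\cO(d/\omega+\log\Pi)$ with high probability. It therefore takes $\tO((1+d/(\omega b))/\rho)$ iterations.

\medskip\noindent\emph{Quadratic subproblems.}
A \emph{$(\Lambda,\varsigma,\nu)$-instance}, with $\Lambda\ge1$, consists of symmetric matrices $H_1,\dots,H_n$ with mean $H$, such that $\norm{H_i}\le\Lambda$ and $\norm{H_i-H}\le\varsigma$. They are accessed as follows. For any $w$ and $\beta,\zeta>0$, agent $i$ can use fresh samples to compute, in $\cO(1+\nu^2/(\beta\zeta)^2)$ iterations, a vector $P_i(w)$ with
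\begin{equation}\label{eq:prod}
\norm{\EE P_i(w)-H_iw}\le\beta\norm w,\qquad \EE\norm{P_i(w)-\EE P_i(w)}^2\le\zeta^2\norm w^2 .
\end{equation}
Given $h$, let $q(y)=\ip hy+\frac12y^\top Hy$. An \emph{$(R,c)$-solution} is a vector with $\norm y\le R$ and a correct label: \emph{flat}, meaning $\norm{\nabla q(y)}\le3$, or \emph{descending}, meaning $q(y)\le-c$. Our target cost for finding one is
\[
\cost(\Lambda,\nu):=\frac{\nu^2}{n}+\frac1\rho\Big(\frac db+\sqrt\Lambda\Big).
\]
A call at \emph{level} $s\ge1$ uses the parameters
\begin{equation}\label{eq:level}
\beta=\delta\sqrt s,\qquad \zeta=\delta\sqrt n,\qquad \omega=1+\delta^4s\le2s .
\end{equation}
At this level, a product costs $\tO(1+\nu^2/(ns))$ iterations, and a sparsified transfer costs $\tO((1+d/(bs))/\rho)$. The uncompressed average $\bar P(w)=\frac1n\sum_iP_i(w)$ estimates $Hw$ with rms error at most $2\delta\sqrt s\norm w$.

\medskip\noindent\emph{The momentum walk.}
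Fix an integer $S\ge2$ and a vector $G_0$. Starting from $m_0=v_0=0$, set
\begin{equation}\label{eq:walk}
m_k=m_{k-1}-G_{k-1}/S,\qquad v_k=v_{k-1}+m_k/S,\qquad k=1,2,\dots
\end{equation}
If $\norm{m_k}>4$, the walk aborts. Otherwise it obtains a gradient estimate $G_k$, and it stops with $K=k$ if $\norm{m_k}>1$ or $k=S$. In the next lemma, $\alpha=0$ corresponds to a walk on $q$, and $\alpha>0$ to a walk on a Moreau envelope of $q$. No convexity is assumed.

\begin{lemma}[Descent or Stationarity]\label{lem:walk}
Let $\alpha\ge0$. For each $k$ at which $G_k$ is available, let $v_k=Y_k+\alpha\Gamma_k$ and put
\[
e_k=\norm{G_k-\Gamma_k}+\norm{\Gamma_k-\nabla q(Y_k)},\qquad \Phi_k=q(Y_k)+\tfrac\alpha2\norm{\Gamma_k}^2 .
\]
Suppose that, over these $k$,
\[
\norm{G_0}\le S,\quad \textstyle\sum_ke_k\le S/250,\quad \norm{G_k-G_{k-1}}\le S/2,\quad \norm{Y_k-Y_{k-1}}\le13/S .
\]
Then the walk does not abort. Moreover, either $\bar Y=\frac1K\sum_{k<K}Y_k$ has $\norm{\nabla q(\bar Y)}\le2$, or $q(Y_K)\le\Phi_0-3/16$.
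\end{lemma}

The estimates are formed dyadically. Let $2^j$ be the largest power of two dividing $k$, and let $k'=k-2^j$. Then $G_k$ equals $G_{k'}$ plus an estimate of the change along $u=v_k-v_{k'}$, obtained from one call at level $s=S/2^j$. We have $\norm u\le4/s$. Each $G_k$ involves at most $1+\log_2S$ calls, and at most $s$ calls have level $s$. Suppose that, given the past, a call has expected error $\cO(\delta s\norm u)=\cO(\delta)$ and costs $X/s+Z$. Then
\begin{equation}\label{eq:dyadic}
\textstyle\EE\sum_ke_k\le(S+1)\,\EE e_0+\cO(\delta S\log 2S),\qquad \text{total cost}=\tO(X+SZ).
\end{equation}
This is the accounting of the special case above, and it yields:

\begin{lemma}[Direct Solver]\label{lem:direct}
(a) Agent $i$ alone finds a $(4,1/64)$-solution for its own matrix $H_i$ and any $h$ in $\tO(\nu^2+\sqrt\Lambda)$ iterations. (b) If $\Lambda\le\sqrt n/\delta$, the network finds a $(4,1/64)$-solution in $\tO(\cost(\Lambda,\nu))$ iterations.
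\end{lemma}

\noindent\emph{Large Hessians.}
Fix constants $R\ge1$ and $c\in(0,1/64]$. Let $M=144/c$, $1\le\lambda\le\Lambda$ and $B=I+H/\lambda$. The \emph{shifted instance} has matrices $M(I+H_i/\lambda)$ and products $M(w+P_i(w)/\lambda)$. Its parameters are
\begin{equation}\label{eq:shift}
\big(2M\Lambda/\lambda,\ \ M\varsigma/\lambda,\ \ M^2\nu/\lambda^2\big).
\end{equation}
We use an \emph{inner solver} that finds $(R,c)$-solutions of shifted problems, in one of two modes.
\begin{itemize}
\item \emph{Local mode:} $\lambda=\sqrt n$ and $\varsigma\le\delta$. Each agent applies Lemma~\ref{lem:direct}(a) to its own shifted matrix.
\item \emph{Network mode:} the network has a solver for the shifted instance with cost $\tO(\cost(\Lambda/\lambda,\nu/\lambda^2))$.
\end{itemize}
An \emph{exit} is a vector with $\norm y\le MR$ and $q(y)\le-c/(4M)$. Finding an exit ends the work on $q$.

\begin{lemma}[Compressed Inverse]\label{lem:inv}
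In either mode there is a routine that takes $u$ and a level $s\le7\sqrt\lambda$. Unless it exits or fails, it gives the coordinator a vector $\hat Y$ and defines a vector $Y$ such that
\begin{equation}\label{eq:inv}
\lambda\,\EE\big[\norm{\hat Y-Y}+\norm{BY-u}\big]\le C\delta s\norm u,\qquad \EE\norm Y\le C\sqrt s\norm u .
\end{equation}
Runs that exit or fail contribute zero to these expectations. One uncompressed transfer gives the coordinator an exit, or any chosen linear combination of past vectors $Y$. A call costs
\[
\tO\Big(\frac{\nu^2}{ns}+\frac{d}{\rho bs}+\frac1\rho+\frac{\nu^2}{\lambda^4}+\sqrt{\frac\Lambda\lambda}\Big)\ \text{in local mode},\qquad
\tO\Big(\frac{\nu^2}{ns}+\cost\Big(\frac\Lambda\lambda,\frac{\nu}{\lambda^2}\Big)\Big)\ \text{in network mode}.
\]
\end{lemma}

\begin{lemma}[Proximal Solver]\label{lem:lift}
There are constants $R',c'>0$, depending only on $R$ and $c$, such that the network finds an $(R',c')$-solution. The cost is $\tO(\cost(\Lambda,\nu))$ in local mode and $\tO\big(\cost(\Lambda,\nu)+\sqrt\lambda\,d/(\rho b)\big)$ in network mode.
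\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Call an instance \emph{easy} if $\Lambda\le\sqrt n/\delta$ or $\varsigma\le\delta$. If the first condition holds, use Lemma~\ref{lem:direct}(b). If only the second holds, then $\sqrt n\le\Lambda$ and we use Lemma~\ref{lem:lift} in local mode. So there are absolute constants $(R,c)$ for which easy instances are solved at cost $\tO(\cost(\Lambda,\nu))$.

For a general instance take $\lambda=\max\{1,\min\{\Lambda/\sqrt n,\ \varsigma/\delta^2\}\}$. Since $2M\delta\le1$, \eqref{eq:shift} shows that the shifted instance is easy. Lemma~\ref{lem:lift} in network mode gives an $(R',c')$-solution, with absolute $R',c'$, at cost
\begin{equation}\label{eq:epoch}
\tO\Big(\frac{\nu^2}{n}+\frac{d}{\rho b}\Big(1+\sqrt{\min\{\varsigma,\Lambda/\sqrt n\}}\Big)+\frac{\sqrt\Lambda}{\rho}\Big).
\end{equation}

Now put $r=\delta\eps/(4\mu)$ and $\tilde f_i(x)=4f_i(\theta^0+rx)/(\eps r)$. The goal becomes $\norm{\nabla\tilde f}\le4$. The initial gap is at most $16N/\delta$, the noise level is $\nu=4\sigma/\eps$, and the Hessians are $\delta$-Lipschitz.

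At a point $x$ known to all agents, the matrices $H_i=\nabla^2\tilde f_i(x)$ form a $(\kappa,\varsigma_H/\mu,\nu)$-instance. Indeed, for $w\ne0$, average $t=1+\lceil2\nu^2/(\beta\zeta)^2\rceil$ stochastic gradients at each of the points $x+\beta w/\norm w$ and $x$. Let $P_i(w)$ be the difference of the two averages, multiplied by $\norm w/\beta$. Its bias is at most $\delta\beta\norm w/2$ and its variance is at most $2\nu^2\norm w^2/(t\beta^2)$. This gives \eqref{eq:prod}.

The algorithm runs in epochs, starting at $x=0$. An epoch first computes $h$ with $\norm{h-\nabla\tilde f(x)}\le C\delta$ by minibatching and the median trick of Appendix~\ref{app:net}. This costs $\tO(\cost(1,\nu))$. It then finds an $(R',c')$-solution $y$ and broadcasts the new point $x+y$. By Taylor's theorem,
\[
\tilde f(x+y)\le\tilde f(x)+q(y)+C\delta,\qquad \norm{\nabla\tilde f(x+y)}\le\norm{\nabla q(y)}+C\delta .
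\]
A flat solution therefore meets the goal, and we stop. A descending solution lowers $\tilde f$ by at least $c'/2$. So there are $\cO(N/\delta)$ epochs, and \eqref{eq:epoch} gives \eqref{eq:up}.

To count bits, note that an easy instance uses $\tO(n^{1/4})$ transfers, whose sizes $k$ sum to $\tO(d)$. Since $n\le d$, Lemma~\ref{lem:route} bounds its traffic by $\tO(d/\rho)$ bits per agent. An epoch uses $\tO(\sqrt\lambda)$ easy instances and uncompressed transfers. Finally, if the $f_i$ are identical, one agent can run the same epochs with Lemma~\ref{lem:direct}(a).
\end{proof}

\noindent\emph{A hard function.}
Let $u_1,\dots,u_m\in\RR^d$ be orthonormal. Write $x_j=\ip{u_j}x$, and let $Q_t$ be the projection onto the orthogonal complement of $u_1,\dots,u_t$. In the chain of \cite{carmon}, a correlation of order $m^{-1/2}$ with $u_t$ suffices to reveal $u_{t+1}$, and about $d/m$ bits can convey that much. We need a chain that requires a \emph{constant} correlation.

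The functions below are fixed functions of $(\norm x^2,x_1,\dots,x_m)$. A superscript $(t)$ means that the arguments $x_{t+1},\dots,x_m$ are replaced by zero, so that only $u_1,\dots,u_t$ are involved. For a constant $C_1$, call $x$ \emph{$t$-aligned} if $x_t\ge1/2$ and $\norm{Q_tx}^2\le2C_1$.

\begin{lemma}[Hard Function]\label{lem:hard}
There are absolute constants $C_1,C$, a radius $R_0=\Theta(\sqrt m)$, and functions $E_0,E_1$ that vanish for $\norm x\ge\sqrt2R_0$, such that $F=\frac12\norm x^2+E_0+E_1$ has the following properties.
\begin{enumerate}
\item[(i)] The second and third derivatives of $E_0,E_1$ are bounded by $C$. Also $F(0)-\inf F\le Cm$ and $\norm{\nabla F^{(t)}-\nabla F^{(t-1)}}\le C$.
\item[(ii)] $\norm{\nabla F(x)}\ge1$ whenever $x_m\le4$ or $\norm x\ge R_0$.
\item[(iii)] Let $x_j<1/2$ for all $j>t$, and let $p=t\bmod2$. Then $E_p=E_p^{(t)}$ near $x$. If moreover $x$ is not $t$-aligned, then $E_{1-p}=E_{1-p}^{(t)}=E_{1-p}^{(t-1)}$ near $x$.
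\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
(a) Give every agent $f(\theta)=2\eps rF((\theta-\theta^0)/r)$, where $r=C\eps/\mu$ with $C$ large. Let $\ell(\theta;z)=f(\theta)+\ip z\theta$ with $z\sim\mathcal N(0,\sigma^2I/d)$. By Lemma~\ref{lem:hard}(i), A\ref{a:smooth} holds for some $m=\Theta(N)$ with $2\le m\le d/2$. In the variable $x$, the oracle returns $\nabla F(x)+\mathcal N(0,\nu^2I/d)$ with $\nu=\sigma/(2\eps)$. Success requires $\norm{\nabla F}\le1/2$.

Draw the frame $(u_j)$ uniformly at random. For a small absolute constant $c_1$, let
\[
\tau=1+\big\lfloor c_1\max\{\nu^2/n,\ \min\{\nu^2,d/b\}\}\big\rfloor .
\]
The hypothesis on $T$ gives $T\le(m-1)\tau$. Consider a \emph{modified run} with $m-1$ phases of $\tau$ iterations, in which the oracle uses $F^{(t)}$ during phase $t$. We will use the spherical cap bound: a uniform unit vector in $\RR^k$ has inner product at least $a>0$ with a fixed unit vector with probability at most $e^{-ka^2/2}$.

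\emph{Later directions.} A query in phase $t$ depends on the frame only through $u_1,\dots,u_t$. For $j>t$, the probability that it has $\norm x\le2R_0$ and $x_j\ge1/2$ is thus at most $e^{-d/(64R_0^2)}$. The same holds for the output, with $j=m$.

\emph{The current direction.} Fix one query of agent $i$ in phase $t$. Condition on $u_1,\dots,u_{t-1}$, on all random seeds, and on the earlier phases. Then $u_t$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. If the query $x$ is $t$-aligned, then $Q_{t-1}x\ne0$ and $\ip{u_t}{Q_{t-1}x}\ge a\norm{Q_{t-1}x}$, where $a=(1+8C_1)^{-1/2}$.

Consider any procedure that chooses $x$ after at most $k$ adaptive oracle calls in this phase, with no other information on $u_t$. Under the reference law in which these calls use $F^{(t-1)}$, the point $x$ is independent of $u_t$. It is then $t$-aligned with probability at most $e^{-a^2d/4}$. By Lemma~\ref{lem:hard}(i), passing to $F^{(t)}$ shifts the mean of each Gaussian answer by at most $C$. So each call multiplies the second moment of the likelihood ratio by at most $e^{C^2d/\nu^2}$. The Cauchy--Schwarz inequality gives
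\begin{equation}\label{eq:align}
\Pr(x\text{ is $t$-aligned})\le\exp\big(-a^2d/8+kC^2d/(2\nu^2)\big),
\end{equation}
where the last term is absent if $k=0$.

We apply \eqref{eq:align} in two ways. First, the whole network is such a procedure, with $k=n(\tau-1)$. Second, agent $i$ can have received at most $2^{(b+1)(\tau-1)}$ different message sequences in this phase. For each fixed sequence, replay the agent with that sequence and its own noise. Each replay is such a procedure, with $k=\tau-1$, and one of the replays makes the actual query. We take a union bound over them. By the choice of $\tau$, one of these two bounds is at most $e^{-a^2d/16}$.

There are at most $nm\tau$ queries, and $\tau\le1+\nu^2$. By the assumption on $d$, with probability at least $0.9$ none of the events considered above occurs. In that case Lemma~\ref{lem:hard}(iii) gives $\nabla F=\nabla F^{(t)}$ at every query of phase $t$ with $\norm x\le2R_0$. At longer queries both gradients equal $x$. By induction, the true run with the same noise coincides with the modified run. Its output has $\norm{\nabla F}\ge1$ by Lemma~\ref{lem:hard}(ii). Averaging over the frame yields one fixed problem with this property.

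(b) Split the agents into groups $p=0,1$ of sizes $n_p\ge n/3$. Give group $p$ the function $\frac12\norm x^2+(n/n_p)E_p$, scaled as before, with exact gradients. The average is again $F$. For a larger constant in $r$, A\ref{a:smooth} holds and all local Hessians have norm at most $\mu/2$. So A\ref{a:hess} holds with $\varsigma_H=\mu$.

Let $\tau=1+\lfloor c_1d/b\rfloor$. In phase $t$ of the modified run, answer group $p=t\bmod2$ using $E_p^{(t)}$, and answer the other group using $E_{1-p}^{(t-1)}$. The bound for later directions is unchanged. An agent of the other group learns about $u_t$ only from messages. So each of its queries is $t$-aligned with probability at most $2^{(b+1)(\tau-1)}e^{-a^2d/4}\le e^{-a^2d/8}$. Lemma~\ref{lem:hard}(iii) requires no such condition for group $p$. The union bound and the coupling now conclude the proof as in (a).
\end{proof}

\section{Conclusions}
On a well-connected network with $d\ge n$, Lipschitz Hessians allow stochastic first-order agents to communicate about one vector per cubic Newton step while keeping the optimal sample complexity. This holds if the local Hessians are within $\sqrt{L_H\eps}$ of each other, or if $n\ge L^2/(L_H\eps)$. In the regimes of Corollary~\ref{cor:minimax}, no algorithm is faster by more than logarithmic factors.

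We have not shown that the remaining parts of \eqref{eq:up} are necessary. These are the dependence on $\rho$, the factor $\sqrt{\varsigma_\star/\mu}$, and the term $N\sqrt\kappa$. The last is known to be necessary for a single agent with exact gradients \cite{zhou,zhang}.

\appendix
\section{Proof of Lemma~\ref{lem:route} and Implementation Details}\label{app:net}
Let $l_0=\lceil\rho^{-1}\ln(2n)\rceil$. By A\ref{a:graph}, all entries of $W^l$ lie in $[\frac1{2n},\frac3{2n}]$ for $l\ge l_0$. Route each packet independently along a $W$-random walk of length $2l_0$ from its source $i$, conditioned to end at its destination $j$. At step $l\le l_0$ the packet is at vertex $v$ with probability
\[
(W^l)_{iv}\,(W^{2l_0-l})_{vj}\,/\,(W^{2l_0})_{ij}\le3(W^l)_{iv}.
\]
Since $W^l$ is doubly stochastic, the expected number of packets at $v$ is at most $3k$. The steps $l>l_0$ are symmetric, with destinations in place of sources. By Chernoff's bound and a union bound, some choice of routes puts at most $k_1=\cO(k+\log(2nl_0))$ packets at every vertex at every step. All agents compute the same such choice.

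The moves of one step form a bipartite multigraph of senders and receivers with degree at most $k_1$. By K\"onig's theorem it is a union of $k_1$ matchings. So the step takes $\cO(1+k_1\log\Pi/b)$ iterations and needs no addressing. Summing over the $2l_0$ steps proves the lemma. \hfill$\square$

\medskip\noindent\emph{Median trick} \cite{ny}. Take $\cO(\log\Pi)$ independent copies of an estimate with expected error at most $a$. With high probability, more than half have error at most $10a$. Any copy within $20a$ of more than half of the copies then has error at most $30a$, and such a copy exists.

\medskip\noindent\emph{Testing candidates.} For a constant $R\ge1$, call $y$ \emph{good} if $\norm y\le R$ and either $\norm{\nabla q(y)}\le2$ or $q(y)\le-1/32$. To test a candidate with $\norm y\le R$, estimate $Hy$ within $1/(128R)$ by applying the median trick to $\bar P(y)$ at level one. Accept $y$ as flat if the estimated gradient norm is at most $5/2$. Accept it as descending if the estimated value is at most $-3/128$. Every good candidate is accepted, and every accepted candidate is an $(R,1/64)$-solution. A test costs $\tO(\cost(1,\nu))$. An agent working alone tests in the same way, with $\beta=\zeta=\delta$.

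It therefore suffices to design an \emph{attempt} that lists $\cO(1)$ candidates and, with conditional probability at least $1/2$, lists a good one, exits, or fails. We allow $\cO(\log\Pi)$ attempts.

\medskip\noindent\emph{Failures.} A failure is an inaccurate median, an overloaded sparsified transfer, an exhausted supply of attempts, or an overflow as described below. For any constant $A$, each opportunity is the first failure with probability at most $\Pi^{-A}$, if the repetition counts and word length are suitable multiples of $A\log\Pi$. The nesting depth of the solvers is bounded, so a run has at most $(A\Pi)^{C}$ opportunities. For large $A$, the total probability of failure is below $0.1$. Every routine has a deterministic time budget, which keeps the agents synchronized.

\medskip\noindent\emph{Precision.} Up to the first failure, every transmitted vector has expected norm $\Pi^{\cO(1)}$. For gradients this holds because $x$ moves by $\cO(1)$ per epoch. For the other vectors it follows from the moment bounds below. By Markov's inequality, a fixed-point range $\Pi^{\cO(1)}$ suffices for these vectors and their inner products, except on a failure event.

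Scalar multipliers applied to transmitted data are also $\Pi^{\cO(1)}$, apart from two normalizations. The one in Appendix~\ref{app:lift} is needed only for a vector of norm above $11/S$. For the one in Appendix~\ref{app:inv}, we end the refinement early if $\norm{w^j}\le\delta/\lambda$, which adds at most $\delta$ to the error of the call. Rounding to a fine enough grid of spacing $\Pi^{-\cO(1)}$ then adds at most another $\delta$. Both amounts are within the $\cO(\delta)$ allowed per call in \eqref{eq:dyadic}. Rounding also perturbs the common point $x$ and the threshold tests by an arbitrarily small power of $1/\Pi$, and the conclusions drawn from them have slack. Hence $\cO(\log\Pi)$ bits per number suffice.

\section{Proof of Lemma~\ref{lem:walk}}
Whenever $G_k$ is available, define $m_{k+1}$ by \eqref{eq:walk}. For $k\ge1$,
\begin{equation}\label{eq:second}
m_{k+1}=2m_k-m_{k-1}-(G_k-G_{k-1})/S .
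\end{equation}
We have $\norm{m_1}\le1$. If the walk continues past step $k$, then $\norm{m_k},\norm{m_{k-1}}\le1$, and \eqref{eq:second} gives $\norm{m_{k+1}}\le7/2$. So it never aborts.

If $\norm{m_K}\le1$, then $K=S$ and $\frac1S\sum_{k<S}G_k=-m_S$. Since $\nabla q$ is affine, $\norm{\nabla q(\bar Y)}\le1+1/250$.

Now let $\norm{m_K}>1$. For a sequence $a_k$, write $\Delta a_k=a_k-a_{k-1}$ and $a_k^\circ=(a_k+a_{k-1})/2$. Put $g_k=\nabla q(Y_k)$. The trapezoid rule is exact for quadratics, so
\[
\Delta\Phi_k=\ip{g_k^\circ}{\Delta Y_k}+\alpha\ip{\Gamma_k^\circ}{\Delta\Gamma_k}
=\ip{G_k^\circ}{\Delta v_k}+\ip{\Gamma_k^\circ-G_k^\circ}{\Delta v_k}+\ip{g_k^\circ-\Gamma_k^\circ}{\Delta Y_k}.
\]
As $\norm{\Delta v_k}\le4/S$ and $\norm{\Delta Y_k}\le13/S$, the last two terms sum over $k$ to at most $13/250$. The first term telescopes:
\[
\sum_{k=1}^K\ip{G_k^\circ}{\Delta v_k}=\frac12\sum_{k=1}^K\ip{m_{k-1}-m_{k+1}}{m_k}=-\frac12\ip{m_K}{m_{K+1}}.
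\]
By \eqref{eq:second}, $\ip{m_K}{m_{K+1}}\ge\norm{m_K}(2\norm{m_K}-3/2)\ge1/2$. Therefore
\[
q(Y_K)\le\Phi_K\le\Phi_0-\tfrac14+\tfrac{13}{250}<\Phi_0-\tfrac3{16}. \tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:direct}}
We prove (b) first. Let $S=\lceil6\sqrt\Lambda\rceil$. At level $s\le S$, estimate $Hu$ by
\[
\textstyle\frac1n\sum_i\cC_i'P_i(w_i),\qquad w_i=\cC_iu .
\]
Write $P_i(w_i)=H_iw_i+b_i+\xi_i$, where $b_i$ is the bias given $w_i$ and $\xi_i$ has conditional mean zero. The error is the sum of the averages over $i$ of the four vectors
\[
H_i(w_i-u),\qquad b_i,\qquad \xi_i,\qquad \cC_i'P_i(w_i)-P_i(w_i).
\]
All except $b_i$ are centered and independent across agents. By \eqref{eq:sparse} and \eqref{eq:prod}, the four averages have rms at most $\norm u$ times
\[
\Lambda\sqrt{\frac{\omega-1}n},\qquad\beta\sqrt\omega,\qquad\zeta\sqrt{\frac\omega n},\qquad(\Lambda+\beta+\zeta)\sqrt{\frac{\omega(\omega-1)}n},
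\]
respectively. Since $s\le7\sqrt\Lambda$, we have $\beta\le\Lambda\le\sqrt n/\delta$. By \eqref{eq:level}, each of the four numbers is $\cO(\delta s)$. So \eqref{eq:dyadic} applies with $X=\tO(\nu^2/n+d/(\rho b))$ and $Z=\tO(1/\rho)$.

If $\norm h>S$, the candidate $y=-h/(S\norm h)$ has $q(y)\le-1+\Lambda/(2S^2)$, so it is good. Otherwise run the walk with $G_0=h$. Apply Lemma~\ref{lem:walk} with $\alpha=0$, $Y_k=v_k$ and $\Gamma_k=\nabla q(v_k)$, so that $e_0=\Phi_0=0$. By \eqref{eq:dyadic} and Markov's inequality, $\sum_ke_k\le S/250$ with probability at least $1/2$. On this event,
\[
\norm{G_k-G_{k-1}}\le4\Lambda/S+S/250\le S/2,\qquad \norm{Y_k-Y_{k-1}}\le4/S .
\]
Hence one of $\bar Y$ and $Y_K$ is good, with $R=4$. The attempt costs $\tO(\cost(\Lambda,\nu))$.

For (a), the agent runs the same walk with the estimate $P_i(u)$, taking $\beta=\delta\sqrt s$ and $\zeta=\delta$. A call has expected error at most $2\delta s\norm u$ and costs $\tO(1+\nu^2/s)$. By \eqref{eq:dyadic} the total is $\tO(\nu^2+\sqrt\Lambda)$. \hfill$\square$

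\section{Proof of Lemma~\ref{lem:inv}}\label{app:inv}
For agent $i$ in local mode, put $H_*=H_i$ and $P=P_i$. In network mode, put $H_*=H$ and $P=\bar P$. In both modes $\norm{H_*-H}\le\delta$. Let $B_*=I+H_*/\lambda$.

\medskip\noindent\emph{A crude inverse.} Given $w\ne0$, apply the inner solver to
\[
z\mapsto-12\ip{w/\norm w}{z}+\tfrac M2z^\top B_*z .
\]
If its solution $z$ is flat, then $y=M\norm wz/12$ satisfies
\begin{equation}\label{eq:crude}
\norm y\le C\norm w,\qquad\norm{B_*y-w}\le\norm w/4 .
\end{equation}
For $w=0$ we take $y=0$. If $z$ is descending, then
\[
\frac M{2\lambda}z^\top H_*z\le-c+12\norm z-\frac M2\norm z^2\le-c+\frac{72}M=-\frac c2 .
\]
Hence $z^\top Hz\le-c/M+\delta R^2\le-c/(2M)$. Choosing the sign of $z$ so that $\ip hz\le0$ gives an exit. In local mode, one aggregation along the binary tree identifies an agent holding such a $z$, if there is one.

\medskip\noindent\emph{Refinement.} Given $w^0$, let $j_0=\lceil\log_2(\lambda/\delta)\rceil$. For $j=0,\dots,j_0-1$, let $y^j$ be the crude inverse of $w^j$, and set
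\[
w^{j+1}=w^j-y^j-P(y^j)/\lambda,
\]
with $P$ at level $s$. Return $y=\sum_jy^j$. Summing the recursion gives
\begin{equation}\label{eq:resid}
\textstyle\lambda(By-w^0)=-\lambda w^{j_0}-\sum_j\big(P(y^j)-Hy^j\big).
\end{equation}
If the $j$th crude inverse exits or fails, then for the analysis we set $y^j$ and all later vectors of this refinement to zero. This is decided before $P(y^j)$ is sampled. The moment bounds below hold for the stopped sequences, and \eqref{eq:resid} holds when no stopping occurs. This is all that \eqref{eq:inv} requires.

In both modes $P(y^j)$ estimates $H_*y^j$ with conditional rms error at most $4\delta\lambda\norm{y^j}$. Here we use $\sqrt s\le3\lambda$, and $\zeta=\delta\lambda$ in local mode. By \eqref{eq:crude}, the conditional rms of $w^{j+1}$ is at most $(1/4+C\delta)\norm{w^j}\le\norm{w^j}/2$. Thus, given $w^0$,
\begin{equation}\label{eq:geo}
\EE\norm{w^j}^2\le4^{-j}\norm{w^0}^2,\qquad\EE\norm{y^j}^2\le C4^{-j}\norm{w^0}^2,\qquad\EE\norm y^2\le C\norm{w^0}^2 .
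\end{equation}

\noindent\emph{Network mode.} Refine $w^0=u$ and set $\hat Y=Y=y$. By \eqref{eq:resid} and \eqref{eq:geo}, $\lambda\EE\norm{BY-u}\le(\delta+C\delta\sqrt s)\norm u$. This gives \eqref{eq:inv}.

\medskip\noindent\emph{Local mode.} Agent $i$ receives $w_i^0=\cC_iu$, refines it without communicating, and stores the result $y_i$. Set
\[
\textstyle Y=\frac1n\sum_iy_i,\qquad\hat Y=\frac1n\sum_i\cC_i'y_i .
\]
By \eqref{eq:geo}, $\EE\norm{y_i}^2\le C\omega\norm u^2$, which bounds $\EE\norm Y$. Since $\lambda=\sqrt n$, the rms of $\lambda(\hat Y-Y)$ is at most $C\sqrt{\omega(\omega-1)}\norm u\le C\delta s\norm u$. Averaging \eqref{eq:resid} over the agents expresses $\lambda(BY-u)$ as a sum of four terms.
\begin{itemize}
\item The sparsification error $\frac\lambda n\sum_i(w_i^0-u)$ has rms $\sqrt{\omega-1}\norm u\le\delta\sqrt s\norm u$.
\item The average of the remainders $\lambda w_i^{j_0}$ has rms at most $\delta\sqrt\omega\norm u$.
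\item The conditional mean of $P_i(y_i^j)-Hy_i^j$ has norm at most $(\beta+\varsigma)\norm{y_i^j}$. These means contribute at most $C\delta\sqrt{s\omega}\norm u$ in expected norm.
\item The centered parts of the products are martingale differences in $j$ and are independent across agents. They contribute rms at most $C\zeta\sqrt{\omega/n}\norm u=C\delta\sqrt\omega\norm u$.
\end{itemize}
Each term is $\cO(\delta s\norm u)$, which proves \eqref{eq:inv}. A linear combination of past vectors $Y$ is the average of the same combinations of the stored $y_i$, so one transfer retrieves it.

In either mode a call uses $j_0=\tO(1)$ inner solves and products at level $s$. In local mode the agents perform these in parallel, between two sparsified transfers. Lemma~\ref{lem:direct}(a) and \eqref{eq:shift} give the stated costs. \hfill$\square$

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}
We describe one attempt. As in Lemma~\ref{lem:inv}, runs that exit or fail contribute zero to all expectations.

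\medskip\noindent\emph{The starting point.} Apply the inner solver to $z\mapsto\ip{h/\lambda}z+\frac M2z^\top B_*z$, using agent 1 in local mode. Let $y^\flat=Mz$, where $z$ is the solution. If $z$ is descending, then $\ip h{y^\flat}+\frac12(y^\flat)^\top H_*y^\flat\le-\lambda Mc$, so $y^\flat$ is an exit. Otherwise $\norm{h/\lambda+B_*y^\flat}\le3$. In that case compute, at level one,
\[
w=-h/\lambda-y^\flat-\bar P(y^\flat)/\lambda,\qquad\text{so that }\EE\norm w\le4 .
\]
Call Lemma~\ref{lem:inv} on $w$ at level one. Let $Y_0=y^\flat+Y$ and $\hat Y_0=y^\flat+\hat Y$. Since $h+\lambda BY_0=\lambda(BY-w)+Hy^\flat-\bar P(y^\flat)$, we obtain
\begin{equation}\label{eq:start}
\EE\big[\lambda\norm{\hat Y_0-Y_0}+\norm{h+\lambda BY_0}\big]\le C\delta,\qquad\EE\norm{Y_0}\le C .
\end{equation}

\noindent\emph{The walk.} Let $S=\lceil6\sqrt\lambda\rceil$, so that $36\lambda\le S^2\le49\lambda$. Run \eqref{eq:walk} with $G_k=\lambda(v_k-\hat Y_k)$. For $k\ge1$, the pair $(Y_k,\hat Y_k)$ equals $(Y_{k'},\hat Y_{k'})$ plus the result of Lemma~\ref{lem:inv} on $v_k-v_{k'}$ at its dyadic level. Take $\alpha=1/\lambda$ and $\Gamma_k=\lambda(v_k-Y_k)$. The errors of Lemma~\ref{lem:walk} are then
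\begin{equation}\label{eq:ek}
e_k=\lambda\norm{\hat Y_k-Y_k}+\norm{h+\lambda(BY_k-v_k)} .
\end{equation}
Combine \eqref{eq:dyadic}, \eqref{eq:inv}, \eqref{eq:start} and Markov's inequality. For a large enough constant $R_1\ge1$, with probability at least $1/2$ the attempt exits, fails, or satisfies
\begin{equation}\label{eq:event}
\norm{Y_0}\le R_1,\qquad e_0\le1/(32R_1),\qquad\textstyle\sum_ke_k\le S/250 .
\end{equation}

Let $k^*$ maximize $\norm{\Delta\hat Y_k}$ over the steps performed, and let $z^*=\Delta Y_{k^*}/\norm{\Delta Y_{k^*}}$. The candidates are those of $\pm Y_0$, $\pm z^*$, $\bar Y$ and $Y_K$ that are defined. We show that under \eqref{eq:event} one of them is good, with radius $R_1+14$. Each case assumes that the earlier ones do not apply.

\emph{Case 1: $\Phi_0>1/16$.} Since $\Gamma_0=-\lambda Y_0$ and $\lambda B\succeq H$,
\[
\Phi_0=\ip{h+\lambda BY_0}{Y_0}-\tfrac\lambda2Y_0^\top BY_0\le\tfrac1{32}-\tfrac12Y_0^\top HY_0 .
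\]
So $\frac12Y_0^\top HY_0<-1/32$, and one of $\pm Y_0$ is good.

\emph{Case 2: $\norm{G_0}>S$.} Then $\norm{\Gamma_0}\ge S-1\ge5\sqrt\lambda$. Hence $q(Y_0)=\Phi_0-\norm{\Gamma_0}^2/(2\lambda)\le-12$.

For the remaining cases, note that \eqref{eq:ek} and \eqref{eq:event} give
\[
\norm{\Delta\hat Y_k-\Delta Y_k}+\norm{B\Delta Y_k-\Delta v_k}\le\frac{e_k+e_{k-1}}\lambda\le\frac1S .
\]
In particular $\norm{B\Delta Y_k}\le5/S$.

\emph{Case 3: $\norm{\Delta\hat Y_{k^*}}>12/S$.} Then $\norm{\Delta Y_{k^*}}>11/S$, so $\norm{Bz^*}\le1/2$. Thus $(z^*)^\top Hz^*\le-\lambda/2$, and one of $\pm z^*$ has $q\le-1/4$.

\emph{Case 4: $\norm{\Delta\hat Y_k}\le12/S$ for all $k$.} Then $\norm{\Delta Y_k}\le13/S$ and $\norm{\Delta G_k}\le16\lambda/S\le S/2$. Lemma~\ref{lem:walk} gives $\norm{\nabla q(\bar Y)}\le2$ or $q(Y_K)\le-1/8$. Both vectors have norm at most $R_1+13$.

Testing and repetition now give a solution with $R'=\max\{R_1+14,MR\}$ and $c'=c/(4M)$.

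\medskip\noindent\emph{Cost.} In local mode, \eqref{eq:dyadic} and Lemma~\ref{lem:inv} bound the cost of the walk by
\[
\tO\Big(\frac{\nu^2}n+\frac d{\rho b}+\sqrt\lambda\Big[\frac1\rho+\frac{\nu^2}{\lambda^4}+\sqrt{\frac\Lambda\lambda}\Big]\Big)=\tO(\cost(\Lambda,\nu)),
\]
because $\lambda\le\Lambda$ and $\lambda^{7/2}\ge n$. In network mode the bound is $\tO(\nu^2/n+\sqrt\lambda\,\cost(\Lambda/\lambda,\nu/\lambda^2))$, which is within the stated cost. The starting point, the retrieval of the candidates and the tests cost no more. \hfill$\square$

\section{Proof of Lemma~\ref{lem:hard}}
Fix smooth nonincreasing functions $\chi$ and $\varphi$ as follows. Let $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Let $\varphi$ be constant on $(-\infty,-3]$ and zero on $[3,\infty)$, with $\varphi'\le-4$ on $[-2,2]$. Put $\xi(s)=s^2\chi(2s)$, and define
\[
V_t(x)=\varphi(x_t)\,\chi\Big(\sum_{j<t}2\chi(x_j-2)\Big),\qquad V=\sum_{t=1}^mV_t,
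\]
\[
J(x)=\norm x^2-\sum_{j=1}^m\big(x_j^2-\xi(x_j)\big)=\norm{Q_mx}^2+\sum_{j=1}^m\xi(x_j),\qquad Z=\chi(J/C_1).
\]
The term $V$ pushes the first unfinished coordinate upward. The factor $Z$ will switch this push off when the part of $x$ outside the directions already found is large.

A nonnegative function $g$ with $\norm{\nabla^2g}\le C$ satisfies $\norm{\nabla g}^2\le2Cg$. The function $J$ and the inner sums in $V_t$ are nonnegative. Their second and third derivatives are bounded, since they are sums over orthogonal directions. Hence $Z$ and each $V_t$ have bounded derivatives up to order three. Moreover, $V_t$ and its derivatives vanish outside the set $\{x_t<3,\ x_j>3\text{ for all }j<t\}$, and these sets are disjoint. So any sum of distinct $V_t$ obeys the same bounds, independently of $m$.

Let $\vartheta=V\chi'(J/C_1)/C_1$. As $|\xi'(s)|\le C|s|$, we can fix $C_1\ge8$ so that $|\vartheta|\le1/4$ and $|\vartheta\xi'(s)|\le|s|/2$ everywhere. Next, fix a smooth nondecreasing $\psi$ that is zero on $(-\infty,1]$ and constant on $[5,\infty)$. Let its derivative on $[2,4]$ exceed the absolute bound on $\norm{\nabla V}$ by at least $5$. With $R_0=C_2\sqrt m$, set
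\[
E_p(x)=\chi\big(\norm x^2/R_0^2\big)\sum_{t\equiv p\ (\mathrm{mod}\ 2)}\big(Z(x)V_t(x)-\psi(x_t)\big),\qquad p=0,1.
\]

\noindent\emph{(i)} The sum has size $\cO(m)$, gradient $\cO(\sqrt m)$, and second and third derivatives $\cO(1)$. The $k$th derivative of the radial cutoff is $\cO(R_0^{-k})$. The product rule gives the bounds on the derivatives of $E_p$, and $|E_p|\le Cm$ bounds the gap. The term $ZV$, multiplied by the cutoff, has a bounded gradient in every $F^{(t)}$, by the same argument with $Q_t$ in place of $Q_m$. Apart from this term, $F^{(t)}$ and $F^{(t-1)}$ differ by the cutoff times $\psi(x_t)$, which also has a bounded gradient.

\medskip\noindent\emph{(ii)} If $\norm x\ge R_0$, then $\norm{\nabla F}\ge R_0-C\sqrt m-Cm/R_0\ge1$ for large $C_2$. For $\norm x<R_0$, write $\partial_j$ for the derivative along $u_j$. Then
\[
Q_m\nabla F=(1+2\vartheta)Q_mx,\qquad\partial_jF=x_j+\vartheta\xi'(x_j)-\psi'(x_j)+Z\,\partial_jV .
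\]
Suppose that $x_m\le4$ and $\norm{\nabla F}<1$. Let $t$ be the first index with $x_t\le4$. If $x_t\in[2,4]$, then $\xi'(x_t)=0$ and the choice of $\psi$ gives $\partial_tF\le-1$, which is impossible. So $x_t<2$, and $V=\varphi(x_t)$ near $x$. If $x_t\le-2$, then $\partial_tF\le x_t/2\le-1$, which is again impossible. Hence $|x_t|<2$.

For $j\ne t$ with $x_j\le1$ we have $|\partial_jF|\ge|x_j|/2$. For $x_j>1$ we have $\xi(x_j)=0$. Also $\norm{Q_m\nabla F}\ge\norm{Q_mx}/2$. It follows that $J\le4\norm{\nabla F}^2+x_t^2<8\le C_1$. Thus $Z=1$ and $\vartheta=0$, so $\partial_tF\le x_t+\varphi'(x_t)\le-2$. This contradiction proves (ii).

\medskip\noindent\emph{(iii)} Let $x_j<1/2$ for all $j>t$. Near $x$, the terms $\psi(x_j)$ and $x_j^2-\xi(x_j)$ vanish for $j>t$, and $V_j=0$ for $j\ge t+2$. The same is true after these coordinates are replaced by zero. So the only term that the replacement can change is $ZV_{t+1}$, which belongs to $E_{1-p}$. This proves the first claim.

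Suppose also that $x$ is not $t$-aligned. If $x_t<1/2$, then $V_{t+1}=0$ near $x$, and replacing $x_t$ by zero changes neither $J$ nor any $V_j$ in $E_{1-p}$. Otherwise $\norm{Q_tx}^2>2C_1$. Each of $J$, $J^{(t)}$ and $J^{(t-1)}$ is then greater than $2C_1$ near $x$, so $Z$ vanishes in all three versions. Since $\psi(x_t)$ does not occur in $E_{1-p}$, the second claim follows in both cases. \hfill$\square$

\end{document}
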